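# A Sequential Selection Process and the Value of Foresight

Claude

*Autonomous unpublished manuscript*

*A midpoint inequality for exchangeable prices under submodular constraints*

## ABSTRACT

Consider a process in which a price $\theta_t$ is quoted on each of $n$ days and a quantity $x_t$ is then fixed for good, the reward being $\sum x_t\theta_t$. The vector $x$ must lie in a known submodular base polytope. Prices and quantities may have either sign. The model includes purchasing, inventory and warehouse problems with limits known in advance, sequential assignment, and the choice of a base of any matroid.

Let $P$ be the expected reward under perfect foresight and $B$ that of a plan fixed in advance. Suppose that the $n$ prices, together with $n-1$ observed earlier prices, are exchangeable with a finite mean. It is shown that a single rule, using only comparisons between prices, earns at least $(P+B)/2$.

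The constant $1/2$ is best possible even for independent prices with a known common distribution. If that distribution is normal, the best constant is $1/\sqrt2$. Among polytopes with a fixed total quantity, base polytopes are the only ones for which the inequality holds on every face and in every order of the days.

Two further results concern independent prices whose known distributions share only their mean. The same bound holds in random order. Under matroid or stock constraints, the values of the process and of its time reversal add up to at least $P+B$.

## CONTENTS

1. INTRODUCTION
2. LINEAR MODEL FOR ONE DAY
3. SEQUENTIAL SELECTION PROCESS : CASE A
   - 3.1 Unknown distribution
   - 3.2 Known distribution
   - 3.3 Sharpness and converse
4. SEQUENTIAL SELECTION PROCESS : CASE B
   - 4.1 Random order
   - 4.2 Reversed order
5. APPLICATIONS
   - 5.1 Purchasing and inventory problem
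   - 5.2 Warehouse problem
   - 5.3 Buying-selling problem
   - 5.4 Sequential stochastic assignment problem
   - 5.5 Spanning tree problem

REFERENCES

## 1. INTRODUCTION

Consider a set of days $N=\{1,\dots,n\}$ and a known submodular function $f$ on its subsets. That is, $f(\emptyset)=0$ and $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$. Write $x(S)=\sum_{t\in S}x_t$. The feasible plans form the *base polytope*

$$K(f)=\{x\in R^N:\ x(S)\le f(S)\text{ for all }S,\quad x(N)=f(N)\}.\tag{1.1}$$

On day $t$ a price $\theta_t$ is observed, a quantity $x_t$ is chosen, and $x_t\theta_t$ is gained. A negative quantity is a purchase. A *rule* chooses each $x_t$, possibly at random, from what has been observed so far, and must end with $x\in K(f)$.

Two examples should be kept in mind. If $f$ is the rank function of a matroid, the integer points of $K(f)$ are its bases. The other is a nonempty set of plans given by *stock constraints*

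$$l_t\le x_t\le u_t,\qquad L_t\le x_1+\dots+x_t\le U_t\quad(t\in N),\qquad L_n=U_n,\tag{1.2}$$

with finite bounds. This is a base polytope by lemma 2 below.

All prices have the same finite mean $\mu$. Every plan fixed in advance therefore earns

$$B=\mu f(N).$$

A prophet, who sees all the prices before day 1, earns

$$P=E\hat f(\theta),\qquad\text{where }\ \hat f(y)=\max_{x\in K(f)}x\cdot y.$$

Let $V$ be the supremum of the expected reward over all rules when the distribution of the prices is known. Then $V-B$ is the value of seeing each price on its own day, and $P-V$ is the further value of seeing it beforehand. Two cases are discussed.

**CASE A** Before day 1, $n-1$ earlier prices have been observed. These and $\theta_1,\dots,\theta_n$ form an exchangeable family.

**CASE B** The prices $\theta_1,\dots,\theta_n$ are independent. Their distributions are known, and may differ in everything but the mean.

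CASE A includes independent and identically distributed (i.i.d.) prices with an unknown distribution. It also includes any $2n-1$ unknown numbers in random order. For this case we use the following rule.

*Resampling rule.* On day $t$, draw $n-t$ of the prices seen before that day, at random and without replacement. Treat them as the prices of days $t+1,\dots,n$. Solve the resulting deterministic problem with $x_1,\dots,x_{t-1}$ held fixed, breaking ties as in definition 1, and carry out only its quantity for day $t$.

**THEOREM 1**

In CASE A, for every submodular $f$, the expected reward $R$ of the resampling rule satisfies

$$R\ \ge\ \tfrac12(P+B).\tag{1.3}$$

The rule uses only comparisons between prices, and its quantities are integers if $f$ is integer-valued. In particular, for i.i.d. prices with a known distribution, even with no earlier prices observed,

$$P-V\ \le\ V-B.\tag{1.4}$$

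The proof is in section 3.1. In the language of stochastic programming [3], (1.4) says that the expected value of perfect information is at most the value of the stochastic solution.

**REMARK 1** Ikuta [12] showed that buying, selling, storing and assigning can be treated by one calculus of after-effects and critical numbers, and worked out optimal rules problem by problem for known distributions. Theorem 1 gives one rule and one guarantee for all problems of the form (1.1), without knowledge of the distribution. It does not cover the nonlinear rewards, Markov prices, discounting, or constraints revealed day by day that also occur in [12].

**REMARK 2** For independent non-negative prices, $V\ge P/2$ was proved for matroids by Kleinberg and Weinberg [13] and for polymatroids by Dütting and Kleinberg [8]. Abdi, Banihashem, Hajiaghayi and Mittal [1] obtain it for matroids from one sample per element. For i.i.d. non-negative prices with a known distribution on a matroid, Esfandiari and Hajiaghayi [9] obtain $0.6767P$. This is better than (1.3) when $B<0.353P$ and worse when $B>0.354P$.

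These bounds are ratios measured from the price zero. They do not apply to compulsory purchases or to trading in both directions, and they fall below $B$ when the price level is high relative to its fluctuations. Inequality (1.3) is unchanged by adding a constant to all prices and by interchanging buying and selling.

The closest result of this kind is due to Correa, Cristi, Dütting, Hajiaghayi, Olkowski and Schewior [5]. They proved the sharp ratio $1/2$ for repeatedly buying and selling at i.i.d. prices, with no daily limits on trade. Theorem 1 extends that inequality to every base polytope.

**REMARK 3** Several ideas used below come from elsewhere. Re-solving against one simulated future was used for matching in [4]. A variant due to Kumar, which substitutes past observations for simulation, is described in [2]. Measuring a decision by the prophet's value of the residual problem goes back to [13], and is done one step at a time in [9]. Conditional exchanges of two draws that preserve the joint distribution are used in [1]. The counting of pivotal coordinates is in the spirit of Moore and Shannon [14]. The new ingredient is theorem 2, which charges the loss caused by not seeing the future to the gains of the other days.

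Two definitions and three lemmas are needed. Write $I(\cdot)$ for an indicator, $e_t$ for a unit vector, and $S+t$, $S-t$ for adding and removing a day.

**DEFINITION 1**

Each price carries an independent uniform label, which is used to break ties. The resulting strict order is written $\succ$. Labels accompany prices whenever prices are moved. The *greedy plan* for a price vector $y$ is

$$x^*_t(y)=f(S+t)-f(S),\qquad S=\{s:\ y_s\succ y_t\}.$$

**DEFINITION 2**

For $s\ne t$ let

$$J_{ts}(y)=f(S+s)+f(S+t)-f(S)-f(S+s+t),\qquad S=\{q\ne s,t:\ y_q\succ y_s\}.$$

This is non-negative and does not depend on $y_t$. The *gain of day $t$ against day $s$* is

$$g_{ts}=E\big[(\theta_t-\mu)\,J_{ts}(\theta)\,I(\theta_t\succ\theta_s)\big].$$

For a submodular function $h$ on a set of days $N'$, put $\Phi(h)=E\hat h(\theta_{N'})-\mu h(N')$, with $\Phi=0$ if $N'$ is empty. Thus $\Phi(f)=P-B$.

The first lemma collects standard facts, for which see [11]. Part (a) is due to Edmonds and part (c) to Tomizawa.

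**LEMMA 1**

(a) The plan $x^*(y)$ lies in $K(f)$ and attains $\hat f(y)$. Moreover
$$\hat f(y)=\int_{-\infty}^{\infty}\big[f(\{s:y_s>u\})-f(N)I(u<0)\big]\,du.$$

(b) Fix $t$ and let $f(N)-f(N-t)\le a\le f(\{t\})$. Then
$$f^a(S)=\min\{f(S),\ f(S+t)-a\},\qquad S\subset N-t,$$
is submodular, and $K(f^a)$ is the set of feasible completions of the choice $x_t=a$.

(c) A nonempty polytope is a base polytope if and only if each of its edges is parallel to some $e_s-e_t$.

**LEMMA 2**

A nonempty set (1.2) is a base polytope. If the bounds are integers, its function $f$ is integer-valued.

PROOF The directions $v$ of a face are the solutions of some equations $v_t=0$ and some equations $v_1+\dots+v_t=0$, the latter including $t=n$. The equations of the second kind cut $N$ into intervals, on each of which $v$ sums to zero. Hence the solution space is spanned by vectors $e_s-e_t$, and lemma 1(c) applies.

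The constraint matrix is an interval matrix, so integer bounds give integer vertices. Then $f(S)=\max_{x\in K(f)}x(S)$ is an integer. Q.E.D.

**LEMMA 3**

Let $d_t=f(N)-f(N-t)$. Then

$$x_t^*(y)=d_t+\sum_{s\ne t}J_{ts}(y)I(y_t\succ y_s).\tag{1.5}$$

For $s\ne t$, the sum $x^*_s(y)+J_{ts}(y)I(y_t\succ y_s)$ does not depend on $y_t$. Furthermore

$$P-B=\sum_t\sum_{s\ne t}g_{ts}.\tag{1.6}$$

PROOF Let $y_t$ rise from below all the other prices. At first $x^*_t=d_t$. When $y_t$ passes $y_s$, definition 1 shows that $x_t^*$ increases by $J_{ts}$, that $x^*_s$ decreases by $J_{ts}$, and that nothing else changes. This proves the first two assertions. Substituting (1.5) in $P-B=\sum_tE[(\theta_t-\mu)x_t^*(\theta)]$ gives (1.6). Q.E.D.

## 2. LINEAR MODEL FOR ONE DAY

Fix a day $t$ and put $\delta(S)=f(S+t)-f(S)$ for $S\subset N-t$. By submodularity $\delta$ is non-increasing. Let $a^0<a^1<\dots<a^k$ be its distinct values, and let $\Delta^r=a^r-a^{r-1}$.

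Choosing $a^r$ gives the immediate reward $a^ry_t$. Its *after-effect* is the prophet's reward on the other days,

$$z^r(y)=\widehat{f^{a^r}}(y_{N-t}).$$

As in the linear model of [12], define the *critical prices*

$$c^r(y)=\big(z^{r-1}(y)-z^r(y)\big)/\Delta^r,\qquad 1\le r\le k.\tag{2.1}$$

They do not depend on $y_t$. Put

$$\mathcal U^r=\{S\subset N-t:\ \delta(S)<a^r\},\qquad I^r(y)=I\big(\{s:y_s\succ y_t\}\notin\mathcal U^r\big).$$

The family $\mathcal U^r$ is closed under taking supersets, contains $N-t$, does not contain $\emptyset$, and grows with $r$.

**LEMMA 4**

We have

$$c^r(y)=\max_{S\in\mathcal U^r}\ \min_{s\in S}y_s.\tag{2.2}$$

Hence $c^1\le\dots\le c^k$, $\ I^1\ge\dots\ge I^k$, and $(y_t-c^r)I^r=(y_t-c^r)^+$. Moreover

$$x^*_t(y)=a^0+\sum_r\Delta^rI^r,\qquad \hat f(y)=a^0y_t+z^0+\sum_r\Delta^r(y_t-c^r)I^r.\tag{2.3}$$

PROOF No value of $\delta$ lies strictly between $a^{r-1}$ and $a^r$. So lemma 1(b) gives
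$$f^{a^{r-1}}(S)-f^{a^r}(S)=\Delta^rI(S\in\mathcal U^r).$$
The set $\{s\neq t:y_s>u\}$ belongs to $\mathcal U^r$ exactly when $u$ is less than the right side of (2.2). The integral in lemma 1(a) now gives (2.2), and the three consequences are immediate.

We have $I^r=1$ exactly when $x_t^*\ge a^r$, which is the first formula of (2.3). If $x_t^*=a^j$, then $\hat f(y)=a^jy_t+z^j(y)$ by lemma 1. Together with (2.1) this is the second formula. Q.E.D.

Suppose that day $t$ receives the prophet's quantity, and that the other prices are then drawn afresh. The next theorem bounds the resulting drop in $\Phi$. It assumes that there are further labelled prices $\theta'=(\theta'_s)_{s\ne t}$ with two properties.

(i) For each $s\ne t$, exchanging $\theta_s$ and $\theta'_s$ preserves the distribution of $(\theta,\theta')$.

(ii) The vector $\theta'$ is independent of the relative order of the coordinates of $\theta$.

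**THEOREM 2**

Assume (i) and (ii), and let $x=x_t^*(\theta)$. Then

$$E[(\theta_t-\mu)x]=\sum_{s\ne t}g_{ts},\qquad \Phi(f)-E\,\Phi(f^x)\le\sum_{s\ne t}(g_{ts}+g_{st}).\tag{2.4}$$

Here $\Phi(f^x)$ is the non-random function $a\mapsto\Phi(f^a)$ evaluated at $a=x$.

PROOF The equality follows from (1.5). Subtracting a constant from all prices changes none of the terms, so let $\mu=0$. By (2.1),
$$\Phi(f^{a^j})=Ez^0-\sum_{r\le j}\Delta^rEc^r.$$
Combining this with (2.3), we get

$$\Phi(f)-E\,\Phi(f^x)=E[\theta_tx]+\sum_r\Delta^r\big(Ec^r\cdot EI^r-E[c^rI^r]\big).\tag{2.5}$$

It remains to bound the last sum by $\sum_sg_{st}$. Fix $r$ for the first two steps.

*Step 1 (a sweep of exchanges).* Call a day $s\ne t$ *pivotal* if the set $S=\{q\ne s,t:\theta_q\succ\theta_t\}$ satisfies $S\notin\mathcal U^r$ and $S+s\in\mathcal U^r$. Let $\pi^r_s(\theta)$ be the indicator of this event. It does not depend on $\theta_s$. Call $s$ *blocked* if it is pivotal and $\theta_t$ lies between $\theta_s$ and $\theta'_s$ in the order $\succ$.

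Let $\sigma_s$ be the map that exchanges $\theta_s$ and $\theta'_s$ unless $s$ is blocked. Being blocked is symmetric in these two prices, so $\sigma_s$ preserves the distribution of $(\theta,\theta')$ by (i). It also leaves $I^r$ unchanged. Indeed, when an exchange occurs, either $s$ is not pivotal or both prices lie on the same side of $\theta_t$.

Apply the maps $\sigma_s$, $s\ne t$, one after another in a fixed order. Let $\tilde\theta$ be the final value of the unprimed vector, and let $A$ be the set of days that were blocked at their turn. Then $\tilde\theta$ is distributed as $\theta$, and $I^r(\tilde\theta)=I^r(\theta)$. In terms of the original variables, $\tilde\theta_s=\theta_s$ for $s\in A$, and $\tilde\theta_s=\theta'_s$ for the other $s\ne t$.

*Step 2 (comparison of critical prices).* By (i), $\theta'$ is distributed as $\theta_{N-t}$. Hence (ii) and step 1 give

$$Ec^r\cdot EI^r-E[c^rI^r]=E\big[(c^r(\theta')-c^r(\tilde\theta))\,I^r(\theta)\big].\tag{2.6}$$

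Suppose $I^r(\theta)=1$. A pivotal day whose price is above $\theta_t$ would force $I^r=0$. So every $s\in A$ has $\theta'_s\succ\theta_t\succ\theta_s$. By (2.2), raising one price by an amount $b\ge0$ raises $c^r$ by at most $b$. Therefore

$$(c^r(\theta')-c^r(\tilde\theta))\,I^r(\theta)\le\sum_{s\ne t}(\theta'_s-\theta_s)\,I(s\in A,\ \theta'_s\succ\theta_t\succ\theta_s).$$

This is also true when $I^r(\theta)=0$, since the right side is non-negative.

Just before the turn of $s$, the pair of vectors has its original distribution, and the coordinates $\theta_t,\theta_s,\theta'_s$ have not been moved. Thus (2.6) is at most

$$\sum_{s\ne t}E\big[(\theta'_s-\theta_s)\,\pi_s^r(\theta)\,I(\theta'_s\succ\theta_t\succ\theta_s)\big].\tag{2.7}$$

*Step 3 (summation over $r$).* With $S$ as in step 1, we have $\pi_s^r=1$ exactly when $\delta(S+s)<a^r\le\delta(S)$. Hence
$$\sum_r\Delta^r\pi^r_s=\delta(S)-\delta(S+s)=J_{st}(\theta).$$
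Multiply (2.7) by $\Delta^r$ and sum over $r$. The term belonging to $s$ becomes

$$\begin{aligned}E\big[(\theta'_s-\theta_s)J_{st}\,I(\theta'_s\succ\theta_t\succ\theta_s)\big]&=E\big[(\theta_s-\theta'_s)J_{st}\,I(\theta_s\succ\theta_t\succ\theta'_s)\big]\\&=E\big[(\theta_s-\theta'_s)J_{st}\,I(\theta_s\succ\theta_t)\big]\\&=g_{st}.\end{aligned}$$

The first equality uses (i) and the fact that $J_{st}$ depends on neither $\theta_s$ nor $\theta'_s$. The second adds the event that both prices are above $\theta_t$, which contributes zero by the same symmetry. The third uses (ii), because $J_{st}I(\theta_s\succ\theta_t)$ is a function of the relative order of $\theta$.

Substituting in (2.5) proves (2.4). Q.E.D.

**COROLLARY 1**

If the $n$ coordinates of $\theta$ are part of an exchangeable family of $2n-1$ prices, then

$$\Phi(f)-E\,\Phi(f^x)\le2E[(\theta_t-\mu)x],\qquad x=x^*_t(\theta).\tag{2.8}$$

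PROOF Let $\theta'$ consist of the other $n-1$ prices. Condition (i) is clear. Given $\theta'$, the vector $\theta$ is exchangeable, so its relative order is uniform. This is (ii). Finally, interchanging $\theta_s$ and $\theta_t$ in definition 2 shows that $g_{ts}=g_{st}$. Q.E.D.

## 3. SEQUENTIAL SELECTION PROCESS : CASE A

The state on day $t$ is a submodular function $f_t$ on $\{t,\dots,n\}$, with $f_1=f$ and $f_{t+1}=f_t^{x_t}$. By lemma 1(b), $K(f_t)$ is the set of feasible completions of $x_1,\dots,x_{t-1}$. Sections 1 and 2 apply to each $f_t$.

### 3.1 Unknown distribution

Let $Y=(Y_{t+1},\dots,Y_n)$ be the prices drawn by the resampling rule on day $t$. There are $n+t-2\ge n-t$ earlier prices to draw from. The rule takes

$$x_t=f_t(S+t)-f_t(S),\qquad S=\{s>t:\ Y_s\succ\theta_t\}.\tag{3.1}$$

PROOF OF THEOREM 1 The quantity (3.1) lies in the range allowed by lemma 1(b), so the rule is feasible. It depends only on comparisons. If $f$ is integer-valued, induction shows that every $f_t$ and $x_t$ is too.

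We first show that $(\theta_t,Y)$ is independent of $f_t$, although the same prices are drawn repeatedly. Separate the list of prices seen before day $t$ into its sorted list $H$ and its relative order $\rho$.

By exchangeability, $\rho$ is independent of $(H,\theta_t)$. The state $f_t$ is determined by $\rho$ and by the positions drawn on the previous days. Given these and $(H,\theta_t)$, the vector $Y$ is a uniform ordered sample from $H$. Hence the conditional distribution of $(\theta_t,Y)$ given $\rho$ and the previous positions does not depend on them. This proves the independence.

Conditioning instead on the positions drawn on day $t$ shows that $(\theta_t,Y)$ is distributed as $(\theta_t,\dots,\theta_n)$. Since $2(n-t+1)-1\le2n-1$, corollary 1 applies conditionally on each of the finitely many values of $f_t$. It gives

$$E\,\Phi(f_t)-E\,\Phi(f_{t+1})\le2E[(\theta_t-\mu)x_t].$$

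Summing over $t$ and using $x(N)=f(N)$, we obtain $P-B\le2(R-B)$. This is (1.3).

If the prices are i.i.d. with a known distribution, the $n-1$ earlier prices can be simulated. Then $V\ge R$, which gives (1.4). Q.E.D.

**REMARK 4** Iterating lemma 1(b) gives
$$f_t(S)=\min_{A\subset\{1,\dots,t-1\}}\{f(S\cup A)-x(A)\}.$$
So (3.1) requires two submodular minimizations per day, and takes polynomial time with a value oracle for $f$ (see [11]).

**REMARK 5** Let $\varphi$ be non-decreasing with $E|\varphi(\theta_1)|<\infty$. The order $\succ$ is also compatible with the numbers $\varphi(\theta_t)$, and the proof applies to them unchanged. The same rule therefore satisfies (1.3) for all such $\varphi$ at once. Taking $\varphi$ to be an indicator gives, for every price level $u$,

$$E\sum_tx_tI(\theta_t>u)\ \ge\ \tfrac12Ef(\{t:\theta_t>u\})+\tfrac12f(N)\Pr(\theta_1>u).$$

### 3.2 Known distribution

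When the distribution is known, a deterministic rule with critical numbers suffices. Let $T(u)=E(\theta_1-u)^+$.

**THEOREM 3**

Let the prices be i.i.d. with a known distribution. Put $\lambda=1/2$, or $\lambda=1/\sqrt2$ if the distribution is normal. On day $t$, form $a^r$ and $c^r$ from $f_t$, and choose $x_t=a^j$, where $j$ counts the critical numbers

$$\mu+\lambda(Ec^r-\mu),\qquad 1\le r\le k,\tag{3.2}$$

that are less than $\theta_t$. This rule earns at least $B+\lambda(P-B)$.

PROOF Let $\mu=0$ and condition on $f_t=h$. The sequence $a^r\theta_t+\lambda\Phi(h^{a^r})$ has increments $\Delta^r(\theta_t-\lambda Ec^r)$. Since $Ec^r$ is non-decreasing in $r$, the rule maximizes this sequence. It suffices to prove

$$E\max_r\{a^r\theta_t+\lambda\Phi(h^{a^r})\}\ge\lambda\Phi(h),\tag{3.3}$$

for then the theorem follows by summing over $t$.

For $\lambda=1/2$, bound the maximum below by its term at the greedy quantity $x$ for $h$. Then (3.3) follows from (2.8).

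Now let the prices be normal, and scale them to have variance 1. The left side of (3.3) equals $\lambda Ez^0+\sum_r\Delta^rT(\lambda Ec^r)$. By lemma 4, the right side equals $\lambda Ez^0+\lambda\sum_r\Delta^rE(\theta_t-c^r)^+$.

We compare the terms by a standard martingale argument. By (2.2), $c^r$ is 1-Lipschitz in the Euclidean norm. Represent the later prices as the value at time 1 of a standard vector Brownian motion $W$, independent of $\theta_t$. The Clark–Ocone formula gives
$$c^r-Ec^r=\int_0^1\eta_u\cdot dW_u,\qquad|\eta_u|\le1.$$
With a further independent Brownian motion $W'$, put
$$Z=\int_0^1\eta_u\cdot dW_u+\int_0^1\sqrt{1-|\eta_u|^2}\,dW'_u.$$
By Lévy's characterization $Z$ is standard normal, and $E[Z\mid W]=c^r-Ec^r$. Jensen's inequality yields

$$E(\theta_t-c^r)^+\le E(\theta_t-Z-Ec^r)^+=\sqrt2\,T(Ec^r/\sqrt2).$$

This proves (3.3) for $\lambda=1/\sqrt2$. Q.E.D.

### 3.3 Sharpness and converse

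The quantities $B$, $V$, $P$ are defined in the same way for any polytope of plans on which $x(N)$ is constant.

**THEOREM 4**

(a) Neither constant in theorem 3 can be increased, whatever rule is used. Hence the constant in theorem 1 cannot be increased.

(b) Let $K$ be a nonempty polytope on which $x(N)$ is constant. Inequality (1.4) holds for every face of $K$, every order of the days, and all i.i.d. prices with a finite mean, if and only if $K$ is a base polytope.

PROOF Let $F_\varepsilon$ put mass $\varepsilon$ on each of $1$ and $-1$, and the remaining mass on $0$.

(a) Let one unit have to be sold on one of two days. Under $F_\varepsilon$ we have $B=0$, $V=\varepsilon$ and $P=2\varepsilon(1-\varepsilon)$, so that $V/P\to1/2$ as $\varepsilon\to0$ (compare [5]). For standard normal prices, $V=1/\sqrt{2\pi}$ and $P=1/\sqrt\pi$.

(b) By lemma 1(c), the faces of a base polytope are base polytopes. So sufficiency follows from theorem 1.

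For necessity take an edge $\{x^0+\alpha v:|\alpha|\le1\}$ of $K$, where $v\ne0$ and $v(N)=0$. Put first a day $t$ for which $|v_t|$ is smallest among the non-zero coordinates. The choice on that day determines the whole plan. Under $F_\varepsilon$,

$$B=0,\qquad V=2\varepsilon|v_t|,\qquad P=E|v\cdot\theta|=2\varepsilon\sum_s|v_s|+O(\varepsilon^2).$$

Thus (1.4) forces $\sum_s|v_s|\le2|v_t|$. Hence $v$ has exactly two non-zero coordinates, and they are opposite. Now apply lemma 1(c). Q.E.D.

**REMARK 6** The number of earlier prices in theorem 1 has the right order. Consider the choice of one among $n$ i.i.d. non-negative values from an unknown distribution. It is shown in [6] that with $o(n)$ samples no rule guarantees more than $(1/e+o(1))P$, whereas (1.3) gives at least $P/2$.

## 4. SEQUENTIAL SELECTION PROCESS : CASE B

In CASE B, inequality (1.4) can fail for a given order. If one unit must be sold either at $\theta_1\equiv0$ or at a fair random sign $\theta_2$, then $V=B<P$. In this section the inequality is recovered by averaging over orders.

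### 4.1 Random order

Let the elements of $N$ be presented in a uniformly random order, independent of the prices. Each element keeps its own distribution and its own place in $f$, and is identified on arrival.

**THEOREM 5**

In CASE B with random order, for every submodular $f$, there is a rule earning at least $(P+B)/2$.

PROOF When $t$ arrives, simulate independent prices for the elements still to come, and take the greedy quantity for $t$ in the residual problem. Conditions (i) and (ii) hold with $\theta'$ an independent copy.

Given the past, $t$ is uniform on the set $N'$ of remaining elements. Average (2.4), formed for the residual function, over $t$. The conditional mean of $(\theta_t-\mu)x_t$ is $|N'|^{-1}\sum_t\sum_{s\ne t}g_{ts}$, and the conditional mean drop in $\Phi$ is at most twice this. Summing over the arrivals proves the theorem. Q.E.D.

### 4.2 Reversed order

For the two examples of section 1, two orders suffice, and there is an exact formula. Let $V^{\rm rev}$ be the optimal value when the days are presented in the order $n,n-1,\dots,1$.

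**THEOREM 6**

In CASE B, let $K(f)$ be the base polytope of a matroid, or be given by stock constraints (1.2). There is a rule, using only one independent sample from each distribution, whose expected reward is exactly

$$B+\sum_{t<s}g_{ts}.\tag{4.1}$$

Consequently

$$V+V^{\rm rev}\ge P+B.\tag{4.2}$$

For i.i.d. prices, (4.1) equals $(P+B)/2$.

PROOF The rule keeps a vector $Y^t\in R^N$, starting from the vector of samples $Y^0$. On day $t$, with $Y=Y^{t-1}$, it takes

$$x_t=d_t+\sum_{s>t}J_{ts}(Y)I(\theta_t\succ Y_s)+\sum_{s<t}J_{ts}(Y)I(Y_t\succ Y_s).\tag{4.3}$$

Thus the real price is compared with the later days, and the sample with the earlier days. We now specify $Y^t$ and check feasibility.

*Matroids.* Here $\sum_{s\ne t}J_{ts}(Y)=f(\{t\})-d_t\le1$, so at most one $s$ has $J_{ts}(Y)\ne0$. If there is such an $s$ and $s>t$, obtain $Y^t$ by replacing $Y_t$ with $\theta_t$. Otherwise put $Y^t=Y$.

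In both cases (4.3) equals $x_t^*(Y^t)$. By lemma 3, a replacement changes the greedy plan only on day $t$ and on a later day. Hence the final plan is $x^*(Y^n)$, which is a base.

*Stock constraints.* Always replace $Y_t$ with $\theta_t$. By (1.5), the quantity (4.3) lies between $x^*_t(Y^{t-1})$ and $x^*_t(Y^t)$. Hence $l_t\le x_t\le u_t$.

Lemma 3 also gives
$$x_t=\sum_{s\ge t}x^*_s(Y^{t-1})-\sum_{s>t}x^*_s(Y^t).$$
Summing, we get $x_1+\dots+x_t=\sum_{s\le t}x^*_s(Y^t)$, which lies in $[L_t,U_t]$. So the plan is feasible.

*The reward.* In both constructions, whether $Y_t$ is replaced depends only on the other coordinates of $Y$. By induction, $Y^t$ is therefore distributed as $\theta$ and is independent of $(\theta_{t+1},\dots,\theta_n)$.

Multiply (4.3) by $\theta_t-\mu$ and take expectations. The first and last terms vanish, and the middle term gives $\sum_{s>t}g_{ts}$. This proves (4.1).

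Both classes of constraints are closed under reversal of the days. For (1.2) this is so because the total is fixed. In the reversed order the rule earns $B+\sum_{t>s}g_{ts}$. Adding the two rewards and using (1.6) gives (4.2). For i.i.d. prices $g_{ts}=g_{st}$, which proves the last assertion. Q.E.D.

**REMARK 7** Formula (4.1) explains the constant $1/2$. The prophet gains from transfers between pairs of days, and each transfer responds to two prices. The sequential rule collects the gain that belongs to the earlier of the two. We have not determined whether (4.2) holds for every submodular $f$.

## 5. APPLICATIONS

Except where stated otherwise, the prices are as in CASE A and the resampling rule is used.

### 5.1 Purchasing and inventory problem [10] [12]

A material is consumed at known daily rates and may not run short. Daily purchases and the stock on hand have known limits. The opening and closing stocks are prescribed, so that the total purchase is a fixed amount $Q$.

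With $x_t$ equal to minus the purchase on day $t$, these are stock constraints. Let $C$ be the expected cost of the rule and $C^*$ that of the prophet. Theorem 1 gives

$$Q\mu-C\ \ge\ \tfrac12\,(Q\mu-C^*).\tag{5.1}$$

So the buyer obtains at least half of the greatest possible saving over buying at the mean price. By contrast, no rule achieves $C\le\kappa C^*$ with a universal constant $\kappa$, even for one unit and non-negative i.i.d. prices with a known distribution [10].

### 5.2 Warehouse problem [2] [5] [12]

A trader with a finite warehouse may buy up to $b_t$ units and sell up to $s_t$ units on day $t$, both at the price $\theta_t$. The limits are known in advance, and the closing stock must equal the opening stock.

These are stock constraints with $f(N)=0$. Hence $B=0$, and

$$R\ge P/2\tag{5.2}$$

for every capacity, opening stock, horizon and sequence of limits. For i.i.d. normal prices with known parameters, the rule of theorem 3 earns at least $P/\sqrt2$.

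### 5.3 Buying-selling problem [12]

One unit is repeatedly bought and sold. If the number of such cycles is unlimited, this is section 5.2 with capacity one. If it is limited, the problem is not of the form (1.1), and (1.4) can fail.

Allow at most one cycle, so that $B=0$. Let the i.i.d. prices be $M$ or $-M$ with probability $1/M$ each, and otherwise a 0–1 variable $\xi$ with mean $p=1/5$. With $k$ days left, let $w_k$ be the optimal value when holding the unit and $v_k$ the optimal value before buying it. Then

$$w_1=E\theta_1,\quad v_1=0,\quad w_{k+1}=E\max\{\theta_1,w_k\},\quad v_{k+1}=E\max\{w_k-\theta_1,v_k\}.$$

As $M\to\infty$, the limits satisfy $w_1=p$, $v_1=0$ and

$$w_{k+1}=1+E\max\{\xi,w_k\},\qquad v_{k+1}=1+E\max\{w_k-\xi,v_k\}.$$

Thus $w_k=k-1+2p-p^2$ for $k\ge2$, and by induction $v_k\le k-1+2p$. Hence $\lim 2V\le2(n-1)+4/5$.

The prophet collects a price $M$ on any of days $2,\dots,n$, and a price $-M$ on any of days $1,\dots,n-1$. Outcomes with two or more extreme prices contribute $O(1/M)$. Therefore

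$$\lim P=2(n-1)+\Pr(\text{some }0\text{ precedes some }1\text{ in }\xi_1,\dots,\xi_n).$$

The probability tends to 1 as $n\to\infty$. So $P>2V$ when first $n$ and then $M$ is taken large.

### 5.4 Sequential stochastic assignment problem [7] [12]

There are $n$ workers with abilities $b_1\ge\dots\ge b_n$, of either sign. Giving the job of day $t$ to worker $j$ yields $b_j\theta_t$, and each worker is used once.

Take $f(S)=b_1+\dots+b_{|S|}$. By lemma 1(b), $f^{b_j}$ is the function of the same form for the remaining workers. Hence (3.1) always names an unused worker: if exactly $i$ of the resampled prices are above today's price, the job goes to the $(i+1)$-th best worker left.

With $\theta_{(1)}\ge\dots\ge\theta_{(n)}$ the order statistics of the $n$ prices,

$$R\ \ge\ \sum_jb_j\,\frac{E\theta_{(j)}+\mu}{2}.\tag{5.3}$$

### 5.5 Spanning tree problem [13]

The edges of a known connected graph are offered one at a time, in any fixed order. Each is bought or declined for good, and the edges bought must form a spanning tree.

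Apply theorem 1 to the graphic matroid, with prices equal to minus the costs. The expected cost of the tree obtained is at most the average of two expected costs: that of a minimum spanning tree, and that of a tree fixed in advance. No assumption on the tails beyond a finite mean is needed, and the same holds for bases of any matroid.

If the costs are instead independent, with known distributions and a common mean, theorem 6 gives this bound for at least one of any order and its reverse.
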